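# Rejecting $k$-monotonicity of an abundance distribution. Application to upper bounds on the number of classes in a population

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number $N$ of classes in a population can be estimated by testing the $k$-monotonicity of the observed abundances for $k=1,2,\dots$, and extrapolating to the unseen classes at the last accepted order. We ask what the first rejected order says about $N$. We work with bell-shaped abundance distributions, a nonparametric class that contains the Poisson mixtures over gamma, lognormal, generalized inverse Gaussian and Pareto rates. In this class a failure of $k$-monotonicity gives an upper bound on $N$. Under Poisson sampling, the extrapolation at the first failing order has expectation between $N$ and $1.4028\,N$, whatever the sampling effort, and both constants are sharp. Finite upper confidence limits are attainable exactly when $k$-monotonicity fails for some $k$. An honest interval that does not use $k$ then has relative length of order $k/\log^2N$, and this order is optimal.

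## 1. Introduction

A sample gives lower bounds on the number $N$ of classes in a population, but it cannot exclude the presence of many very rare classes. Mao and Lindsay [14] made this precise: in the unrestricted Poisson mixture model, confidence intervals are necessarily one-sided. Two-sided guarantees, such as those of Wu and Yang [19], rest on a known lower bound for the class probabilities.

Shape constraints offer another way to identify $N$. Durot et al. [9] used convexity, Chee and Wang [7] used $k$-monotonicity, and Balabdaoui and Kulagina [2] used complete monotonicity. Giguelay and Huet [11] let the data choose the constraint. They test $k$-monotonicity for increasing $k$, keep the last accepted order, and estimate the number of unseen classes by making the $k$-th difference of the abundance distribution vanish at zero. Balabdaoui and Di Noia [1] have since obtained less conservative tests and a new estimator of the order.

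The justification of this procedure requires an equality at the unobserved cell. It also requires that removing this cell leave the degree of monotonicity unchanged, which already fails for Poisson laws, as noted in [11]. It is therefore unclear what the procedure estimates for the classical abundance models. Moreover, it relies on the hypotheses that were accepted, whereas a test can only establish that a hypothesis is false. This suggests a question that, to our knowledge, has not been considered: *what does a rejection of $k$-monotonicity tell us about $N$?*

We answer it for the bell-shaped distributions of Kwaśnicki and Wszoła [13], which are presented in Section 2. The Poisson mixture model that we use is infinite-dimensional, is stable under changes of sampling effort, and puts no lower bound on the rates.

In Section 3 we show that the expectations of the estimators of [11] oscillate around $N$, with every peak above $N$ and every trough below it. The first peak occurs exactly at the first order for which $k$-monotonicity fails, and under Poisson sampling it never exceeds $1.4028\,N$.

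In Section 4 we deduce the limit of the procedure of [11]. We then determine the populations for which a finite upper confidence limit is attainable, and construct a two-sided interval whose length is of optimal order. Examples are given in Section 5 and a conclusion in Section 6. The proofs are gathered in Section 7.

## 2. Bell-shaped abundance distributions

### 2.1. The observations

The abundances of the $N$ classes are i.i.d. with distribution $p$, where $0<p_0<1$. We observe, for each $j\ge1$, the number $S_j$ of classes seen $j$ times. The number of observed classes $D=\sum_{j\ge1}S_j$ is binomial with parameters $N$ and $1-p_0$. Given $D$, the observed abundances are i.i.d. with distribution $p_j^+=p_j/(1-p_0)$, $j\ge 1$. Their relative frequencies are $f_j=S_j/D$.

Set $p_j=0$ for $j<0$, and write $\nabla u_j=u_j-u_{j+1}$. The hypothesis that $p^+$ is $k$-monotone is
$$H^k:\qquad \nabla^kp_j\ge0\quad\text{for all }j\ge1 .$$
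Since $\nabla^{k-1}p_j=\sum_{i\ge j}\nabla^kp_i$, these hypotheses are nested. The *degree of monotonicity* is $K=\sup\{k\ge 0:H^k\text{ is true}\}$, which may be infinite.

The estimator of order $k$ in [11] is
$$\widehat N_k=D-\sum_{h=1}^k(-1)^h\binom khS_h .$$
It is also the jackknife of Burnham and Overton [5] in the limit of many capture occasions. Its expectation $N_k$ satisfies
$$N_k=N(1-\nabla^kp_0),\qquad N_{k+1}-N_k=N\,\nabla^kp_1 .\tag{1}$$

### 2.2. The assumption of a bell-shaped distribution

Sign changes are counted after deleting zero terms.

**Definition 1.** The distribution $p$ is *bell-shaped* if, for every $k\ge0$, the sequence $(\nabla^kp_j)_{j\in\mathbb Z}$ changes sign at most $k$ times.

Under Poisson sampling, each class has a random rate $\Lambda>0$ and $p_j=\mathbb E[e^{-\Lambda}\Lambda^j/j!]$. We write $\mathcal L(t)=\mathbb Ee^{-t\Lambda}$.

**Definition 2.** The model $\mathcal M$ consists of the Poisson mixtures whose rate $\Lambda>0$ is distributed as
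$$Z\xi_0+b_0+\sum_{i\ge1}b_i\xi_i .\tag{2}$$
Here the $\xi_i$ are independent standard exponential variables, $Z\ge0$ is independent of them and has an arbitrary law, and $(b_i)_{i\ge 0}$ is nonnegative and summable.

The following facts are known. They come from the work of Simon [17], Kwaśnicki [12] and Kwaśnicki and Wszoła [13]. We recall their short proof for completeness.

**Proposition 1.** *Every element of $\mathcal M$ is bell-shaped. Every generalized gamma convolution can be written in the form (2).*

Generalized gamma convolutions include the constants and the gamma, lognormal, generalized inverse Gaussian and Pareto laws [3]. They are closed under independent sums and products [3, 4]. Thus $\mathcal M$ contains the usual parametric abundance models, at every sampling effort.

## 3. The degree of monotonicity and the number of classes

**Theorem 1 (Peaks and troughs).** *Let $p$ be bell-shaped and let $k\ge1$.*

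*(a) If $N_{k-1}\le N_k>N_{k+1}$, then $N\le N_k$. If $N_{k-1}\ge N_k<N_{k+1}$, then $N\ge N_k$.*

*(b) The hypothesis $H^k$ is true if and only if $N_0\le N_1\le\dots\le N_{k+1}$.*

*(c) If $K<\infty$, then*
$$N\le N_{K+1},\qquad N_K\ge\Big(1-\frac2{(K+2)(K+3)}\Big)N,\qquad p_0\le(K+1)p_1 .$$

In particular, if $H^k$ is false then $N\le\max_{m\le k}N_m$, and the expected number of unseen classes is at most $k$ times the expected number of singletons. Part (b) says that monotonicity always fails first at the first observed cell. For the Poisson law, a reduction of this kind appears in Giguelay [10].

Let $J_0$ be the Bessel function of order zero, and set
$$\kappa=1-\min_{x\ge0}J_0(x)=1.40275\ldots$$

**Theorem 2 (Poisson sampling).** *Let $p\in\mathcal M$.*

*(a) If $K<\infty$, then $N\le N_{K+1}\le\kappa N$. Neither $1$ nor $\kappa$ can be improved.*

*(b) We have $K=\infty$ if and only if the law of $\Lambda$ is a mixture of exponential laws. In that case $N_k$ increases to $N$.*

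*(c) If $H^k$ is false, then $\mathcal L(t)\le kp_0/t$ for all $t\ge1$.*

The bound in (a) does not deteriorate when the proportion of observed classes tends to zero. By (b), the degree is finite for constant, lognormal and inverse Gaussian rates, and for gamma rates with shape greater than one.

Part (c) concerns sampling design. If $H^k$ is false, a survey $t$ times larger divides the expected number of unseen classes by at least $t/k$.

## 4. Estimating the number of classes

### 4.1. The two-step estimator

As in the applications of [11], we restrict the tests to the cells $1\le j\le j_{\max}$, with $j_{\max}$ fixed. The procedures **P1** and **P2** of that paper reject $H^k$ when one of the statistics $\sqrt D\,\nabla^kf_j$ falls below a threshold. The thresholds are bounded in probability, and we use nothing else about them. Let $\widehat k+1$ be the first rejected order in $\{1,\dots,k_{\max}\}$, with $\widehat k=k_{\max}$ if there is none.

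**Theorem 3 (Limit of the estimator).** *Let $p\in\mathcal M$ and $N\to\infty$. If $K<k_{\max}$, then*
$$\widehat N_{\widehat k+1}/N\longrightarrow 1-\nabla^{K+1}p_0\in[1,\kappa]\quad\text{in probability}.$$
*If in addition $\nabla^Kp_1\ne0$, then $\mathbb P(\widehat k=K)\to1$ and*
$$\widehat N_{\widehat k}/N\longrightarrow 1-\nabla^Kp_0\in\Big[1-\frac2{(K+2)(K+3)},\,\kappa\Big]\quad\text{in probability}.$$

For $K\ge1$, the second limit lies in $[5/6,\,1.4028]$. The estimator $\widehat N_{\widehat k}$ of [11] is thus correct within an absolute factor, without the assumptions under which it was derived. Taking the first rejected order in place of the last accepted one gives an asymptotic upper bound.

### 4.2. A confidence interval

Fix $0<\alpha<1/2$ and put $\varepsilon_D=\sqrt{2/(\alpha D)}$. We invert a neighbourhood of the empirical distribution, as in [8, 14]. Let $I$ be the smallest closed interval of $[0,\infty]$ containing the numbers
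$$\frac{D(1+s)^2}{1-\bar p_0},\qquad |s|\le\varepsilon_D,\quad \bar p\in\mathcal M,\quad\|\bar p^+-f\|_2\le\varepsilon_D .$$
If $D=0$, take $I=[0,\infty]$. For $\gamma>0$, let
$$\mathcal M(k,\gamma)=\{p\in\mathcal M:\nabla^kp_1\le-\gamma\}.$$
By Theorem 1(b), every population of finite degree belongs to such a set with $k=K+1$.

**Theorem 4 (Level and length).** *For all $N$ and all $p\in\mathcal M$, we have $\mathbb P_{N,p}(N\in I)\ge1-\alpha$. There is an absolute constant $C$ such that, for all $k\ge1$ and $\gamma>0$,*
$$\lim_{N\to\infty}\ \inf_{p\in\mathcal M(k,\gamma)}\mathbb P_{N,p}\Big(|x-N|\le\frac{CkN}{\log^2N}\ \text{ for all }x\in I\Big)=1 .$$

**Theorem 5 (Optimality).**

*(a) Let $U$ be an upper confidence limit for $N$ with level $1-\alpha$ for all $N$ and all populations in $\mathcal M$. If $p\in\mathcal M$ has infinite degree, then*
$$\liminf_{N\to\infty}\mathbb P_{N,p}(U<\infty)\le\alpha .$$

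*(b) There is an absolute constant $c>0$ such that, for all $k\ge1$, all $0<\gamma\le1/(300k)$ and every estimator $\widetilde N$,*
$$\limsup_{N\to\infty}\ \sup_{p\in\mathcal M(k,\gamma)}\mathbb P_{N,p}\Big(|\widetilde N-N|\ge\frac{ckN}{\log^2N}\Big)\ge\frac12 .$$

Within $\mathcal M$, an honest upper limit can therefore be finite with probability tending to one if and only if some $H^k$ is false. The interval $I$ achieves the best possible order of length without knowing $k$.

**Remark 1.** Theorem 1 also gives an upper limit in closed form. Let $k$ be the smallest positive integer such that $\nabla^kf_1<-2^k\varepsilon_D$, and put
$$U=(1+\varepsilon_D)^2\max_{m\le k}\big(\widehat N_m+2^m\varepsilon_DD\big),$$
with $U=\infty$ if there is no such $k$. This limit has level $1-\alpha$ for every $N$ and every bell-shaped $p$, as shown in Section 7.6.

## 5. Examples and real data sets

The table gives $N_k/N$ for three populations with mean rate one. The rows are computed from the exact expressions $1-e^{-1}L_k(1)$, $1-(2/3)^{k+1}(2-k)/3$ and $1-2^{-k-1}$, where $L_k$ is the Laguerre polynomial. The value at $k=K+1$ is in bold.

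| Rate $\Lambda$ | $K$ | $k=0$ | 1 | 2 | 3 | 4 | 5 | 6 | 12 |
|---|---|---|---|---|---|---|---|---|---|
| constant | 2 | 0.632 | 1 | 1.184 | **1.245** | 1.230 | 1.172 | 1.095 | 0.817 |
| gamma, shape 2 | 4 | 0.556 | 0.852 | 1 | 1.066 | 1.088 | **1.088** | 1.078 | 1.017 |
| exponential | $\infty$ | 0.500 | 0.750 | 0.875 | 0.938 | 0.969 | 0.984 | 0.992 | 1.000 |

For the constant rate, $k=12$ is the first trough, so Theorem 1(a) gives $N_{12}\le N\le N_3$.

Theorem 1(b) also provides a check of the model. For the drug-user data of [11], the table in that paper shows that **P2** rejects $H^5$. Yet each increment of $\widehat N_0,\dots,\widehat N_6$ is at least $4622$, with a standard error below $700$. Taken at face value, this rejection is evidence against the bell shape itself, and hence against all the parametric Poisson mixtures listed above.

For the Shakespeare and microbiome data, no hypothesis is rejected in [11]. These tests then provide no upper bound on $N$.

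## 6. Conclusion

For bell-shaped abundances, a failure of $k$-monotonicity rules out a large hidden population of rare classes. Under Poisson sampling, the first failure determines $N$ within the sharp factor $\kappa$. The existence of a failure is also the exact condition for two-sided inference, whose optimal relative precision is $k/\log^2N$.

The assumption excludes multimodal abundance distributions, and detecting a failure of high order may require a very large sample. The constant in Theorem 4 is not optimized, and we have not studied how to compute $I$. The limit in Remark 1 can be computed directly.

## 7. Proofs

### 7.1. Proof of Proposition 1

The Poisson mixture with rate $Z\xi_0$ is $\mu_j=\mathbb E[(1-R)R^j]$, where $R=Z/(1+Z)$. The sequence $\nabla^k\mu$ vanishes for $j<-k$ and is nonnegative for $j\ge0$. It therefore has at most $k$ sign changes.

Let $u$ vanish far to the left, and let $v_j=\sum_{i\le j}q^{j-i}u_i$ with $0<q<1$. The numbers $q^{-j}v_j$ are the partial sums of $q^{-i}u_i$, so $v$ has no more sign changes than $u$. Hence convolution with a geometric law preserves the bell shape, and so do pointwise limits. By (2), $p$ is the convolution of $\mu$, a Poisson law and a sequence of geometric laws. Since a Poisson law is a limit of convolutions of geometric laws, $p$ is bell-shaped.

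A generalized gamma convolution satisfies
$$-\log\mathcal L(t)=b_0t+\int_0^\infty\frac{t\,W(s)}{s(s+t)}\,ds$$
for some nonnegative nondecreasing function $W$ [3]. The integer part of $W$ contributes a sum $\sum_i\log(1+b_it)$. The fractional part takes its values in $[0,1]$. By Steutel's theorem [16, Theorem 51.12], such a function contributes $-\log\mathbb E[(1+Zt)^{-1}]$ for some $Z\ge0$. This gives (2). ∎

### 7.2. Proof of Theorem 1

Say that a sequence $u$ has a *valley* if there are $i<j<l$ such that $u\ge0$ on $[i,l]$ and $u_j<\min(u_i,u_l)$. The next lemma is a discrete form of the classical counting argument based on Rolle's theorem.

**Lemma 1.** *Let $p$ be bell-shaped, $k\ge 0$ and $u=\nabla^kp$.*

*(i) Neither $u$ nor $-u$ has a valley.*

*(ii) If $u_j=0$ and $u$ has nonzero terms on both sides of $j$, then $u_{j-1}u_{j+1}<0$.*

*Proof.* Let $V$ be the number of sign changes of $u$. Choose an index with a nonzero value in each of the $V+1$ blocks of constant sign. Add one index far to the left and one far to the right, at which $|u|$ is smaller than all the chosen absolute values. The $V+2$ increments between these indices alternate in sign, and each contains a one-step increment of the same sign. So $\nabla u$ has at least $V+1$ sign changes. By induction and Definition 1, $\nabla^kp$ has exactly $k$ sign changes.

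If $u$ or $-u$ had a valley, we could use its three indices in the corresponding block. This would give $\nabla u$ at least $k+3$ sign changes, which is impossible. This proves (i).

For (ii), let $i<j<l$ be the nearest indices with nonzero values. By (i), $u_iu_l<0$. If $l-i\ge3$, the values of $\nabla u$ on $[i,l-1]$ are $u_i,0,\dots,0,-u_l$. This contradicts (i) at order $k+1$. ∎

**Part (a).** With $u=\nabla^{k-1}p$, Equation (1) gives
$$N_k-N_{k-1}=Nu_1,\qquad N_{k+1}-N_k=N(u_1-u_2),\qquad N_k-N=N(u_1-u_0).$$
At a peak, $0\le u_1<u_2$. Since $u$ has no valley, $u_0\le u_1$, that is, $N\le N_k$. For a trough, apply the same argument to $-u$.

**Part (b).** If $H^k$ holds, then $\nabla^mp_1\ge0$ for $m\le k$, and (1) gives the inequalities. For the converse it suffices to prove that, when $K<\infty$,
$$\nabla^{K+1}p_0\le0\qquad\text{and}\qquad\nabla^{K+1}p_1<0 .\tag{3}$$

Let $u=\nabla^Kp$ and $v=\nabla u$. Then $u\ge0$ on $[1,\infty)$, and $v_j<0$ for some $j\ge1$. Suppose that $v_i>0$ for some $0\le i<j$, and take the largest such $i$. Then
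$$u_i>u_{i+1}\ge0\qquad\text{and}\qquad u_{i+1}\le u_j<u_{j+1},$$
so $u$ has a valley. Hence $v_0,\dots,v_j\le0$.

If $v_1=0$, then $j\ge2$. Since $v_{-K-1}=\pm p_0\ne0$, Lemma 1(ii) gives $v_0v_2<0$, a contradiction. This proves (3).

**Part (c).** The inequality $N\le N_{K+1}$ is the first half of (3).

The bound on $N_K=N(1-u_0)$ is trivial if $u_0\le0$. Otherwise $u\ge0$ on $[0,\infty)$, and $u_0\le u_1\le u_2$ by (3). Repeated summation gives
$$1=\sum_{j\ge0}\binom{K+j}{K}u_j\ge u_0\Big(1+(K+1)+\binom{K+2}2\Big)=u_0\binom{K+3}2 .$$

Finally, $\nabla^mp_1\le\nabla^{m-1}p_1$ for $1\le m\le K$, because $\nabla^{m-1}p_2\ge0$. Therefore
$$p_0\le p_0-\nabla^{K+1}p_0=\sum_{m=0}^K\nabla^mp_1\le(K+1)p_1 .\qquad∎$$

### 7.3. Proof of Theorem 2

We have $\nabla^kp_0=\mathbb E[e^{-\Lambda}L_k(\Lambda)]$. The classical formula [18, Section 5.4]
$$e^{-x}L_k(x)=\frac1{k!}\int_0^\infty e^{-s}s^kJ_0(2\sqrt{sx})\,ds$$
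then gives
$$\nabla^kp_0=\mathbb E\,J_0\big(2\sqrt{\Lambda\Gamma_{k+1}}\big),\tag{4}$$
where $\Gamma_{k+1}$ is an independent gamma variable of shape $k+1$.

**Part (b).** Suppose $K=\infty$. Then $\nabla^kp_0$ is nonincreasing by (1), and it tends to zero by (4). Thus $N_k$ increases to $N$, and the whole sequence $(p_j)_{j\ge0}$ is completely monotone.

By Hausdorff's moment theorem, $p$ is a mixture of geometric laws, hence a Poisson mixture with a rate of the form $Z\xi_0$. Since $p$ determines the law of $\Lambda$, this law is a mixture of exponential laws. Conversely, a mixture of geometric laws has infinite degree.

**Part (a).** The bounds follow from Theorem 1(c) and (4). For sharpness, take a constant rate $\lambda$, for which $K<\infty$ by (b).

If $\lambda>2$, then $K=0$ and $N_1/N=1+(\lambda-1)e^{-\lambda}$. This tends to $1$ as $\lambda\to\infty$.

Now let $\lambda\to0$. The minimum of $J_0$ is attained at the first positive zero $z_1$ of $J_1$. Fix $0<s<z_1^2/4$. By dominated convergence, uniformly in $m\le s/\lambda$,
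$$\frac{\nabla^mp_1}{\lambda e^{-\lambda}}=\sum_{h=0}^m\binom mh\frac{(-\lambda)^h}{(h+1)!}=\frac{J_1(2\sqrt{m\lambda})}{\sqrt{m\lambda}}+o(1).$$
The last ratio, equal to $1$ at $m=0$, is bounded away from zero on this range. By Theorem 1(b), $K\ge\lfloor s/\lambda\rfloor$ for small $\lambda$. By (4),
$$N_{K+1}/N\ge N_{\lfloor s/\lambda\rfloor}/N\longrightarrow1-J_0(2\sqrt s).$$
It remains to let $s$ increase to $z_1^2/4$.

**Part (c).** We may assume that $k=K+1$, so that $\nabla^kp_0\le0$. Put
$$w=1-1/t,\qquad y=t-1=\frac{w}{1-w},\qquad q_i=\frac{b_i}{1+b_i},\qquad \beta=b_0+\sum_{i\ge1}q_i .$$
The generating function of the Laguerre polynomials and (2) give
$$\sum_{m\ge0}\frac{\nabla^mp_0}{p_0}\,w^m=\frac{t\mathcal L(t)}{p_0}=G\sum_{m\ge0}x_mw^m,\tag{5}$$
where
$$G=e^{-b_0y}\prod_{i\ge1}(1+q_iy)^{-1},\qquad x_m=\frac{\mathbb E(1+Z)^{-m-1}}{\mathbb E(1+Z)^{-1}} .$$
Note that $G\le1/(1+\beta y)$ and $1=x_0\ge x_1\ge\dots\ge0$.

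If $\beta\ge1/k$, then (5) is at most $t/(1+y/k)\le k$.

Suppose $\beta<1/k$. Near $y=0$, write $G=\sum_j(-1)^jh_jy^j$. Then $h_0=1$, $h_1=\beta$ and $0\le h_{j+1}\le\beta h_j$. Indeed, for a finite product with $b_0=0$, the $h_j$ are the complete homogeneous symmetric polynomials in the $q_i$, and the general case follows by taking limits.

For $i\ge 1$, the coefficient of $w^i$ in $G$ is
$$g_i=\sum_{j=1}^i(-1)^j\binom{i-1}{j-1}h_j .$$
When $i\le k$, the terms of this alternating sum are nonincreasing in absolute value, so $g_i\ge-\beta$. Comparing the coefficients of $w^k$ in (5), we get
$$0\ge x_k+\sum_{i=1}^kg_ix_{k-i}\ge x_k-k\beta .$$
Hence $x_m\le k\beta$ for all $m\ge k$, and $\sum_mx_mw^m\le k(1+\beta y)$. Again (5) is at most $k$. ∎

### 7.4. Proof of Theorem 3

All the $p_j$, $j\ge 0$, are positive, so no sequence $\nabla^mp$ vanishes from some index on. For $m<K$ and $j\ge1$, it follows that
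$$\nabla^mp_j=\sum_{i\ge j}\nabla^{m+1}p_i>0 .$$
With probability tending to one, no such $H^m$ is rejected. By (3), $H^{K+1}$ is rejected with probability tending to one.

If $\nabla^Kp_1>0$, then $\nabla^Kp_j>0$ for all $j\ge1$, since a zero would produce a valley. In this case $\mathbb P(\widehat k=K)\to1$.

If $\nabla^Kp_1=0$, then $\mathbb P(\widehat k\in\{K-1,K\})\to1$, and $N_K=N_{K+1}$ by (1).

The limits now follow from the law of large numbers. Their ranges follow from Theorem 1(c) and (4). ∎

### 7.5. A modulus of continuity

Bounding such a modulus by complex analysis is an idea used by Polyanskiy, Suresh and Wu [15] for population recovery. Here the Laplace transforms may grow exponentially in the left half-plane. We offset this growth by their decay on the positive axis.

**Lemma 2.** *Let $p,\bar p\in\mathcal M$ both violate $H^k$. Suppose that $p_0\le\bar p_0$ and that $\sup_{j\ge1}|p_j^+-\bar p_j^+|\le e^{-\ell}$, where $\ell>0$. Then, for an absolute constant $C$,*
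$$\delta:=1-\frac{1-\bar p_0}{1-p_0}\le\frac{Ck}{\ell^2}.$$

*Proof.* Since $\delta\le1$, we may assume that $\ell$ exceeds any given absolute constant. Bars denote quantities attached to $\bar p$.

*Step 1: bounds on $\mathcal L$.* The expression
$$\mathcal L(t)=\mathbb E[(1+Zt)^{-1}]\,e^{-b_0t}\prod_{i\ge 1}(1+b_it)^{-1}$$
is analytic off $(-\infty,0]$. For $\rho\ge0$, let
$$\nu(\rho)=b_0\rho+\sum_{i\ge1}\frac{b_i\rho}{1+b_i\rho}.$$
This function is nondecreasing and concave, with $\nu(0)=0$. By Theorem 2(c), $\rho\mathcal L(\rho)\le k$ for all $\rho>0$, the case $\rho\le 1$ being trivial. Comparing the factors at $\rho$ and at $\rho/2$, we obtain
$$\mathcal L(\rho)\le\mathcal L(\rho/2)\,e^{-\nu(\rho)/2}\le\min(1,2k/\rho)\,e^{-\nu(\rho)/2}.\tag{6}$$

Let $|\phi|<\pi/2$ and $x\ge0$. We have $|1+xe^{2i\phi}|\ge(1+x)\cos\phi$. Using this when $x\ge1/2$, and $|1+xe^{2i\phi}|\ge1-x$ otherwise, we find
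$$\log\frac{1+x}{|1+xe^{2i\phi}|}\le\frac{4x}{1+x}\log\frac e{\cos\phi}.$$
Consequently, for $t=\rho e^{2i\phi}$,
$$|t\mathcal L(t)|\le k\,(e/\cos\phi)^{1+4\nu(\rho)}.\tag{7}$$
The same bounds hold for $\bar{\mathcal L}$.

*Step 2: choice of a scale.* Put $n(T)=1+\nu(T)+\bar\nu(T)$. Define $T>0$ by $n(T)\sqrt T=\ell/320$, and write $n=n(T)$.

Suppose first that $T<4$. By concavity, $4n(1)\ge n>\ell/640$. By (6) at $\rho=1$, we get $p_0=\min(p_0,\bar p_0)\le e^{-c\ell}$ for an absolute $c>0$. Also $p_1\le\mathbb Ee^{-\Lambda/2}\le\sqrt{p_0}$. Theorem 1(c) now gives
$$\delta\le\bar p_0\le k\bar p_1^+\le k\big(2\sqrt{p_0}+e^{-\ell}\big),$$
which suffices. From now on, $T\ge4$.

*Step 3: propagation of smallness.* Let
$$F(t)=\delta-\bar{\mathcal L}(t)+(1-\delta)\mathcal L(t).$$
For $|t-1|\le1/3$, we have $F(t)=(1-\bar p_0)\sum_{j\ge1}(p_j^+-\bar p_j^+)(1-t)^j$, and so $|tF(t)|\le e^{-\ell}$.

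Set $h=1/(2\sqrt T)\le1/4$ and $B=4T\delta+2k$. If $\operatorname{Re}\eta>h$ and $t=\eta^{-2}=\rho e^{2i\phi}$, then $\rho\le4T$ and $\cos\phi\ge h/|\eta|$. By (7) and the concavity of $\nu$ and $\bar\nu$, the analytic function
$$\Phi(\eta)=B^{-1}\Big(\frac h{e\eta}\Big)^{16n}\eta^{-2}F(\eta^{-2})$$
satisfies $|\Phi|\le1$ on this half-plane. It also satisfies $|\Phi|\le e^{-\ell}$ on the disc $|\eta-1|\le1/8$.

The harmonic function
$$g(\eta)=\log\Big|\frac{\eta+1-2h}{\eta-1}\Big|$$
vanishes on the line $\operatorname{Re}\eta=h$. It is at most $\log17<3$ on the boundary of the disc, and it is bounded outside the disc. The maximum principle gives $\log|\Phi|\le-\ell g/3$ in the half-plane, outside the disc.

For $t\in[T,2T]$ we have $\eta\in[\sqrt2h,2h]$, so $g(\eta)\ge\log(1+0.8h)\ge0.6h$. Thus $\log|\Phi(\eta)|\le-\ell h/5=-32n$. Since $(2e)^{16}<e^{28}$,
$$|F(t)|\le\epsilon:=(4\delta+2k/T)\,e^{-4n}\qquad\text{for }T\le t\le2T .$$

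*Step 4: conclusion.* One of $\nu(T)$ and $\bar\nu(T)$ is at least $(n-1)/2$. By (6), one of $\mathcal L(T)$ and $\bar{\mathcal L}(T)$ is at most $\omega:=3ke^{-n/4}/T$. In either case, the bound on $F$ yields
$$\bar{\mathcal L}(T)-\bar{\mathcal L}(2T)\le2\epsilon+\omega .$$
By convexity of $\bar{\mathcal L}$,
$$\bar{\mathcal L}(T)\le\bar{\mathcal L}(2n^2T)+2n^2(2\epsilon+\omega).$$
Therefore
$$\delta\le\epsilon+\bar{\mathcal L}(T)\le\frac k{2n^2T}+5n^2\epsilon+2n^2\omega .$$
As $n\ge1$, the coefficient of $\delta$ on the right is $20n^2e^{-4n}<1/2$. The other terms are bounded by an absolute multiple of $k/(n^2T)=320^2k/\ell^2$. ∎

### 7.6. Proof of Theorem 4 and Remark 1

Recall that $N_0=\mathbb ED=N(1-p_0)$. We have $\operatorname{Var}D\le N_0$ and, for $D\ge 1$, $\mathbb E(\|f-p^+\|_2^2\mid D)\le1/D$. Moreover,
$$|\sqrt D-\sqrt{N_0}|\le|D-N_0|/\sqrt{N_0}.$$
By Markov's inequality, with probability at least $1-\alpha$, either $D=0$ or
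$$\|f-p^+\|_2\le\varepsilon_D\qquad\text{and}\qquad\big|\sqrt{N_0/D}-1\big|\le\varepsilon_D .\tag{8}$$
In both cases $N\in I$.

On the event (8), we have for every $m$
$$|\nabla^mf_1-\nabla^mp_1^+|\le2^m\varepsilon_D,\qquad|\widehat N_m/D-N_m/N_0|\le2^m\varepsilon_D .$$
Hence $H^k$ is false for the integer $k$ of Remark 1. Theorem 1 gives $N\le\max_{m\le k}N_m\le U$, which proves that remark.

Now let $p\in\mathcal M(k,\gamma)$, so that $1-p_0\ge2^{-k}\gamma$. With probability tending to one, uniformly in $p$, the three quantities $\varepsilon_D$, $\|f-p^+\|_2$ and $|D/N_0-1|$ are at most $N^{-1/3}/2$.

Every $\bar p$ entering the definition of $I$ then satisfies $\|\bar p^+-p^+\|_2\le N^{-1/3}$. For large $N$ this implies $\nabla^k\bar p_1<0$. Apply Lemma 2 with $\ell=\frac13\log N$, exchanging $p$ and $\bar p$ if necessary. For large $N$, it gives
$$\Big|\frac{1-p_0}{1-\bar p_0}-1\Big|\le\frac{C'k}{\log^2N}$$
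with $C'$ absolute. Since $D(1+s)^2=N(1-p_0)\big(1+O(N^{-1/3})\big)$, the result follows. ∎

### 7.7. Proof of Theorem 5

**Part (a).** We adapt the contamination argument of Mao and Lindsay [14]. Fix $n>0$ and take $N'>n$ classes. Let each rate be distributed as $\Lambda$ with probability $n/N'$, and as $\xi_0/N'^2$ otherwise. By Theorem 2(b), this law is a mixture of exponential laws, so the population belongs to $\mathcal M$.

The probability of observing a class of the second kind is at most $1/N'$. As $N'\to\infty$, the law of the observations therefore converges in total variation to
$$Q_n=\sum_{N\ge0}e^{-n}\frac{n^N}{N!}\,\mathbb P_{N,p}.$$
The coverage of $U$ implies $Q_n(U\ge N')\ge1-\alpha-o(1)$. Hence $Q_n(U<\infty)\le\alpha$. Letting $n\to\infty$ proves (a).

**Part (b).** We use moment matching, as in [19]. Put $b=3/k$ and $q=b/(1+b)$. Let $p^{(z)}$ be the Poisson mixture with rate $b\xi_1+z\xi_0$. With $r=z/(1+z)$ and $\chi(x)=x^2(1-x)^k$,
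$$\nabla^kp_1^{(z)}=(1-q)(1-r)\,\frac{\chi(q)-\chi(r)}{q-r}.$$
This is at most $2q$ for every $z$, because $\chi'\le2/(k+1)\le2q$ on $[0,1]$. At $z=b$ it equals $-q(1-q)^{k+2}\le-q/64$.

It follows that a rate $b\xi_1+Z\xi_0$ with $\mathbb P(Z=b)\ge199/200$ satisfies
$$\nabla^kp_1\le-q/200\le-1/(300k).$$
All these populations belong to $\mathcal M(k,\gamma)$.

Let $n$ be large and $d=\lceil2\log_2n\rceil$. By Markov's inequality for polynomials, $|P'(0)|\le8d^2\max_{[0,1/4]}|P|$ whenever $\deg P\le d$. The Hahn–Banach theorem then provides a signed measure $\sigma$ on $[0,1/4]$ such that
$$\int P\,d\sigma=P(0)-bP'(0)\quad(\deg P\le d),\qquad\|\sigma\|\le1+8bd^2 .$$
Hence
$$\int\frac{\sigma(dz)}{1+zt}=1+bt+\sum_{i>d}(-t)^i\int z^i\,\sigma(dz).$$

Set $t=1-s$. The coefficients in $s$ of the last sum have $\ell^1$ norm at most $2^{-d}\|\sigma\|$. Multiply the identity by $1/(1+bt)$, which is a probability generating function in $s$. This gives
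$$\sum_{j\ge1}\Big|\int p_j^{(z)}\,\sigma(dz)\Big|\le2^{-d}\|\sigma\| .\tag{9}$$

Let $\sigma=\sigma_+-\sigma_-$ be the Jordan decomposition, and put $\Delta=n/(200\|\sigma\|)$. For large $n$, we have $\Delta\ge c'kn/\log^2n$ with $c'>0$ absolute. The measures $n\delta_b+\Delta\sigma_\pm$ have total masses $n_\pm\in[n,1.005\,n]$, and $n_+-n_-=\Delta$.

Consider two experiments. In each, $N$ is Poisson with mean $n_\pm$, and $Z$ has law $(n\delta_b+\Delta\sigma_\pm)/n_\pm$. Both populations belong to $\mathcal M(k,\gamma)$. The counts $S_j$, $j\ge1$, are independent Poisson variables. By (9), the total variation distance between the two laws of the observations is at most $n2^{-d}/200$, which tends to zero.

In one of the experiments, we therefore have $|\widetilde N-n_\pm|\ge\Delta/2$ with probability at least $1/2-o(1)$. Since $N-n_\pm=O_{\mathbb P}(\sqrt n)$ and $\sqrt n=o(\Delta)$, the same probability bound holds for $|\widetilde N-N|\ge\Delta/3$. Conditioning on $N$, we find a value $N\in[n/2,2n]$ for which
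$$\mathbb P_{N,p}\big(|\widetilde N-N|\ge\Delta/3\big)\ge1/2-o(1).$$
This proves (b). ∎
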